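# Conditional Hardness of the Uniform A Priori Capacitated Vehicle Routing Problem Given a Near-Optimal A Priori TSP Tour

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much a good a priori TSP tour helps in solving the a priori capacitated vehicle routing problem (CVRP) with unit demands. In this problem $N$ customers are divided in advance among subtours, each of which starts and ends at a depot and contains at most $k$ customers. Each customer then turns out to be active independently with probability $p$, and inactive customers are skipped. The expected total length is to be minimized. Fernstrøm and Steiner showed how to convert any $\gamma$-approximate a priori TSP tour into a $(1+k/N+\gamma)$-approximate solution.

We prove that, under the planted clique hypothesis, no polynomial-time algorithm that receives such a tour can guarantee the ratio $1+\gamma/2-\varepsilon$, for any fixed $1<\gamma<2$ and $\varepsilon>0$. The algorithm may use the tour in any way, and $k/N$ may be arbitrarily small. Under this hypothesis, the best ratio obtainable from a nearly optimal tour therefore lies between $3/2$ and roughly $2$ when $k/N$ is small. Under the worst-case hypothesis that 3SAT needs time $2^{n^{1-o(1)}}$, we prove a weaker bound for deterministic algorithms, which exceeds both $\gamma$ and $1.365$ throughout the same range.

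*Keywords:* Vehicle Routing Problem, A Priori Optimization, Hardness of Approximation

## 1. Introduction

Capacitated vehicle routing problems ask for short routes that deliver goods from a depot to a set of customers, using vehicles that carry a limited load. The classical way to approximate them has two phases. First one ignores the capacity and computes a travelling salesman (TSP) tour. Then one converts the tour into feasible routes [2, 9].

Fernstrøm and Steiner [7] carried this approach over to an *a priori* setting, where the routes are fixed before it is known which customers need service. Every customer is thus always served by the same vehicle. Their algorithm receives an a priori TSP tour with approximation factor $\gamma$ and cuts it into subtours. If the customers are independently active with a common probability, the result is within a factor $1+k/N+\gamma$ of the optimum.

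The second phase thus loses an additive term of about one, even when the first phase is nearly perfect. One might hope that an algorithm which also regroups and reorders the customers could make this loss negligible. We show, under hardness assumptions, that no efficient algorithm can.

*Related work.* For the deterministic CVRP with unit demands, tour partitioning turns an $\alpha$-approximate tour into a $(1+\alpha(1-1/k))$-approximation [2, 9]. Li and Simchi-Levi [12] gave tight examples for tour partitioning. Their examples restrict one method of conversion, whereas our bounds apply to all polynomial-time methods. Blauth, Traub and Vygen [5] improved the ratio to $1+\alpha-\varepsilon_\alpha$. They showed that in the difficult instances almost the whole load of a vehicle lies near the farthest point of its route, and our instances have this shape. Zhao and Xiao [19] recently obtained the ratio $2$ for splittable demands by constructing a special tour. Their result covers a stochastic model in which returns to the depot are decided en route, and they give a matching gap between fixed-order and adaptive policies.

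For the a priori TSP with independent activation, Shmoys and Talwar [17] gave constant-factor algorithms. Blauth et al. [4] improved the ratios to $3.1$ (randomized) and $5.9$ (deterministic), and proved lower bounds for sampling algorithms and master route solutions. Computational hardness is known for the a priori TSP with explicit scenarios [18] and for two-stage vehicle routing [8]. The a priori CVRP inherits APX-hardness from the deterministic CVRP (see [3]). We know of no earlier explicit inapproximability bound for it when a good a priori tour is part of the input.

*Our results.* The hypotheses used below are stated in Section 2. Our main result is the following.

**Theorem 1.** *Assume the planted clique hypothesis, and fix $1<\gamma<2$ and $\varepsilon>0$. No randomized polynomial-time algorithm, given an instance of the uniform a priori CVRP with unit demands and a $\gamma$-approximate a priori TSP tour for it, achieves the approximation ratio $1+\gamma/2-\varepsilon$. This holds even for instances with $k/N\le\varepsilon$.*

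The same construction gives a bound under a worst-case hypothesis. For $1\le c\le 2$ let

$$\varphi(c)=\inf_{\mu\ge0}\left[\left(1-\tfrac c2\right)\mu+e^{-\mu}\right].$$

For $c<2$ this equals $(1-\frac c2)(1-\ln(1-\frac c2))$, and $\varphi(2)=0$. Define

$$\rho(\gamma)=\sup_{m>0}\frac{\gamma m+\varphi(\gamma)}{m+e^{-m}}.$$

**Theorem 2.** *Assume Almost-ETH, and fix $1<\gamma<2$ and $\varepsilon>0$. No deterministic polynomial-time algorithm with the same input as in Theorem 1 achieves the ratio $\rho(\gamma)-\varepsilon$. Moreover, $\rho(\gamma)>\max\{\gamma,\,1.365\}$.*

In our instances most customers sit at one distant site, and the others stand on a slope between this site and the depot. The given tour sweeps the slope level by level, but the capacity forces the vehicles to climb it many times. If an underlying graph can be almost covered by large cliques, the vehicles can serve the entire slope while climbing. If the graph has no dense subgraphs, we show that it is essentially optimal to serve half of the slope while climbing, at the same total price, and to pay half the cost of the tour for the rest. This gives the ratio $1+\gamma/2$.

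The delicate point is to prove that the given tour is $\gamma$-approximate even when the cliques exist, although it makes no use of them. For this we show that an a priori tour can exploit the cliques no better than the climbing vehicles do.

## 2. Problem Description

An instance of the uniform a priori CVRP with unit demands consists of a set $V$ of $N$ customers, a depot $s\notin V$, a metric $d$ on $V\cup\{s\}$, a capacity $k$ and a probability $p$. A solution is a set of subtours through $s$, each with at most $k$ customers, that together contain every customer once. The active set $A$ contains each customer independently with probability $p$. The cost of a solution is its expected length after shortcutting to $A\cup\{s\}$, and $OPT$ is the minimum cost.

As in [7], an a priori TSP tour is a cyclic order of $V$, and its cost is its expected length after shortcutting to $A$. The minimum cost is $OPT_{APTSP}$, and a tour is $\gamma$-approximate if it costs at most $\gamma\, OPT_{APTSP}$. The ratio of a randomized algorithm is measured in expectation.

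For convenience we allow customers at distance zero. Adding $1/N^2$ to all distances between distinct points removes this feature and changes every cost by at most $2/N$, which does not affect our estimates.

We use two hypotheses.

* The *planted clique hypothesis* [10, 11] concerns the random graph $G(n,1/2)$ and the same graph with a clique added on $\lceil n^{1/3}\rceil$ random vertices. It says that no randomized polynomial-time algorithm tells them apart with success probability $2/3$ in both cases, for all large $n$.
* *Almost-ETH* [13] says that for no $\delta>0$ can 3SAT on $n$ variables be decided in deterministic time $O(2^{n^{1-\delta}})$. It is weaker than the exponential time hypothesis, which we do not use.

## 3. A Lower Bound for the Uniform A Priori CVRP with a Given Tour

We reduce from a graph problem. Fix an even integer $q\ge2$. The input is a graph $\Gamma$ with vertex set $X$ and an integer $K$ with $q^4\le K\le|X|$. Let $W=q^2K$.

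* $\Gamma$ is *tiled* if $X$ can be partitioned into groups of exactly $K$ vertices, such that deleting at most $|X|/q$ vertices turns every group into a clique.
* $\Gamma$ is *$b$-separable* if every set of at most $W$ vertices can be partitioned into classes of size at most $b$, such that at most $q^{-10}W^2$ edges join different classes.

The following lemma is proved in Appendix B.

**Lemma 3.1.** *For every fixed $q$ the following hold.*

*(a) Under the planted clique hypothesis, no randomized polynomial-time algorithm distinguishes graphs that are both tiled and $K$-separable from graphs that are $1$-separable.*

*(b) Under Almost-ETH, no deterministic polynomial-time algorithm distinguishes tiled graphs from $1$-separable graphs.*

The routing instance has two further fixed rational parameters, $m>0$ and $c\in[1,2]$. We take $q>m$. Constants hidden by $O(\cdot)$ in this section depend only on $m$.

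There is an *ordinary site* $(x,h)$ for every vertex $x\in X$ and every *height* $h\in\{0,\frac1q,\frac2q,\dots,q-\frac1q\}$. The number of ordinary sites is $B=q^2|X|$. There are two more sites: the depot $s$ at height $0$, and a site $z$ at height $q$.

Every ordinary site holds $W$ *ordinary customers*, which have the *colours* $1,\dots,W$. The site $z$ holds $qBW$ *far customers*. The depot and the far customers have colour $0$.

For $u,v\in V\cup\{s\}$, let $\Delta(u,v)$ be the absolute difference of their heights. Let $g(u,v)=0$ if they are at the same site. Let $g(u,v)=1$ if they are at different ordinary sites whose vertices are equal or adjacent in $\Gamma$. In all other cases let $g(u,v)=2$. We set

$$d(u,v)=\max\{\Delta(u,v),g(u,v)\}+c\cdot\mathbb 1(u\text{ and }v\text{ have different colours}). \tag{1}$$

Both terms satisfy the triangle inequality. Finally, let

$$p=\frac{m}{qK},\qquad k=2(q+1)W.$$

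Then $pW=mq$, the expected number of active ordinary customers is $mqB$, and $k/N=2/B\le 2/q^2$.

The tour $T$ supplied with the instance visits the sites in order of height, with $z$ last, and visits the customers of each site consecutively. Its cost is denoted by $C_{APTSP}$. The instance and the tour can be built in polynomial time.

A *step* is a pair of consecutive points of a shortcut route. We write $a_+=\max\{a,0\}$. For integers $n\ge0$ we will use

$$e^{-pn}-p\le(1-p)^n\le e^{-pn}, \tag{2}$$

where the first inequality follows from $((1-p)e^p)^n\ge(1-p^2)^n\ge1-np^2$.

We first prove upper bounds for the tour and for the tiled case. We then simplify the distances along an arbitrary route, and use this to prove lower bounds for $OPT$ and $OPT_{APTSP}$.

**Lemma 3.2.** *We have $C_{APTSP}\le cmqB+O(B)$. If $\Gamma$ is tiled, then $OPT\le(m+e^{-m})qB+O(B)$.*

*Proof.* In the shortcut tour $T$ the height differences sum to at most $2q$, and at most $B+1$ steps change site. All but at most one of the steps that change colour start at an ordinary customer. This gives the first bound.

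Suppose $\Gamma$ is tiled. A *leg* consists of the ordinary customers of one colour whose vertices lie in one group. There are $B$ legs, each with $W$ customers. We form $B/2$ subtours. Each visits one leg by increasing height, then $2qW$ far customers, and then another leg by decreasing height. This solution is feasible.

We may assume that every subtour visits $z$, since this can only increase its length. Each leg then becomes a monotone path between $s$ and $z$. A step of this path has length at most $1+(\Delta-1)_+$, with two exceptions. The first and last steps may cost $4$ more each, and a step incident to a customer of a deleted vertex may cost $1$ more. The expected total of these extra costs is at most $8B+2mB$.

A leg has $mq+1$ steps in expectation. The sum of $(\Delta-1)_+$ over its steps is at most the measure of those $y\in[1,q]$ for which the leg has no active customer with height in $[y-1,y)$. Each such interval contains $qK$ customers of the leg, so none is active with probability at most $e^{-m}$. Hence a leg costs at most $mq+1+qe^{-m}$, apart from the extra costs. □

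The next lemma shows that a route can profit from changing colour at a site only by paying $c$ per customer. For a cyclic sequence $\sigma$ and a set $S$ of customers, let $\sigma(S)$ be the sequence obtained by deleting all customers outside $S$.

**Lemma 3.3.** *Let $\Gamma$ be $b$-separable. Let $\sigma$ be a cyclic sequence containing every customer once and the depot any number of times. The ordinary customers can be partitioned into a set $F$ and a family of clusters with the following properties. Each cluster has at most $b$ customers of each height, and the clusters are singletons if $b=1$. Furthermore,*

$$E_A[d(\sigma(A))]\ge cp|F|+E_A[\ell(\sigma(A\setminus F))]-O(B),$$

*where*

$$\ell(u,v)=\begin{cases}0&\text{if }u,v\text{ are both at }s\text{ or both at }z,\\ \max\{\Delta(u,v),1\}&\text{if }u,v\text{ are in the same cluster},\\ \max\{\Delta(u,v),2\}&\text{otherwise.}\end{cases}$$

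*Proof.* List the ordinary customers in the order of $\sigma$, and cut the list into $B$ *blocks* of $W$ customers. An ordinary customer is *frequent* if more than $q^4$ customers of its block have its vertex, and *rare* otherwise. Let $F$ be the set of frequent customers.

For each block, partition the vertices of its rare customers into classes, using $b$-separability. If $b>1$, a cluster consists of the rare customers with the same block, class and colour. If $b=1$, every rare customer is its own cluster.

Call a pair of customers in the same block *bad* in the following three cases.

1. They have the same colour, and at least one is frequent. The frequent customers of a block have at most $W/q^4$ distinct vertices, so at most $W/q^2$ of them have any given colour. There are thus at most $W^2/q^2$ such pairs.
2. Both are rare, and they have the same vertex. There are at most $q^4W\le W^2/q^2$ such pairs.
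3. Both are rare, and their vertices are adjacent and lie in different classes. There are at most $q^8\cdot q^{-10}W^2$ such pairs.

The expected number of bad pairs with both customers active is therefore at most $3Bp^2W^2/q^2=3m^2B$.

A step is *exceptional* if it joins a bad pair, or two ordinary customers from different blocks. At most one step of the latter kind starts in each block. So both $\sigma(A)$ and $\sigma(A\setminus F)$ have $O(B)$ exceptional steps in expectation.

Consider a maximal run of $r$ frequent customers in $\sigma(A)$. It is incident to $r+1$ steps, and each of them changes colour unless it is exceptional. Deleting the run leaves at most one colour change in their place, and does not increase the total of the first term in (1). If $j$ of the steps are exceptional, the deletion saves at least $c(r-j)$. In the special case that the run is all of $\sigma(A)$, it saves at least $c(r-1-j)$. Summing over the runs gives

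$$E_A[d(\sigma(A))]\ge cp|F|+E_A[d(\sigma(A\setminus F))]-O(B).$$

It remains to compare $d$ and $\ell$ on $\sigma(A\setminus F)$. Every step satisfies $d\ge\ell-2$, and a step with an end at $s$ or $z$ satisfies $d\ge\ell$. Now take a non-exceptional step between rare customers. Their vertices differ, so $d\ge\max\{\Delta,1\}$. If $d<\max\{\Delta,2\}$, they have the same colour and adjacent vertices. These vertices then lie in the same class, so $b>1$ and the customers are in the same cluster. Thus $d\ge\ell$ on all non-exceptional steps. □

We next bound the optimum when there are no dense subgraphs. Here we use that the capacity forces many trips between $s$ and $z$.

**Lemma 3.4.** *If $\Gamma$ is $1$-separable, then $OPT\ge(cm+\varphi(c))qB-O(B)$.*

*Proof.* Concatenate the subtours of a solution into a sequence $\sigma$ and apply Lemma 3.3. Condition on the set of active far customers. Delete $F$ and the inactive far customers, and cut the remaining sequence into segments at all visits to $s$ and $z$. The ordinary customers in the segments are still independently active.

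A segment with $r$ active ordinary customers has $\ell$-length at least $2r\ge cr$. We call its expected $\ell$-length minus $cE[r]$ its *surplus*. All surpluses are nonnegative, and by Lemma 3.3 the solution costs at least $cmqB-O(B)$ plus the expected total surplus.

A *passage* is a segment with one end at $s$ and the other at $z$. Every step of a passage has $\ell$-length $2+(\Delta-2)_+$. For $y\in(1,q-1)$, let $n(y)$ be the number of ordinary customers of the passage with height in $[y-1,y+1]$. If none of them is active, some step jumps over this whole interval. A given step does so for a set of $y$ of measure at most $(\Delta-2)_+$.

We also have $\int_1^{q-1}pn(y)\,dy\le2E[r]$. Using (2), the surplus of a passage is therefore at least

$$\begin{aligned}(2-c)E[r]+\int_1^{q-1}(1-p)^{n(y)}dy&\ge\int_1^{q-1}\left[\left(1-\tfrac c2\right)pn(y)+e^{-pn(y)}-p\right]dy\\&\ge(q-2)(\varphi(c)-p)\\&\ge q\varphi(c)-O(1).\end{aligned}$$

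Every subtour with an active far customer contains two passages. To count these subtours we argue as in [7, Lemma 3.2]. By concavity, a subtour with $j\le k$ far customers has an active one with probability $1-(1-p)^j\ge\frac jk(1-(1-p)^k)$. The expected number of passages is thus at least

$$\frac{2qBW}{k}\left(1-(1-p)^k\right)\ge\frac{qB}{q+1}\left(1-e^{-2mq(q+1)}\right)=B-O(B/q).$$

So the expected total surplus is at least $\varphi(c)qB-O(B)$. □

The last lemma will certify the quality of $T$. It says that no a priori tour is noticeably cheaper than the solution of Lemma 3.2.

**Lemma 3.5.** *Suppose that $\Gamma$ is $K$-separable, $e^m\ge1+2/m$ and $c\ge1+e^{-m}/m$. Then*

$$OPT_{APTSP}\ge(m+e^{-m})qB-O(B).$$

*Proof.* Apply Lemma 3.3 to an arbitrary tour $\sigma$, and charge the $\ell$-length of each step of $\sigma(A\setminus F)$ to its starting point.

Fix a cluster $Q$ and condition on the activity of all customers outside $Q$. Assume that some far customer is active, which has probability $1-O(1/q)$. The active customers outside $Q\cup F$ cut $Q$ into *pieces* along $\sigma$.

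Consider a piece with $w$ customers, of which $r$ are active. If $r\ge1$, it has $r-1$ internal steps and one outgoing step, whose $\ell$-length is at least $2$. The charge of the piece is therefore at least

$$r+\mathbb 1(r\ge1)+\sum_{\text{internal steps}}(\Delta-1)_+. \tag{3}$$

The sum in (3) is smallest when the active customers are visited in order of height. Indeed, every gap between consecutive active heights is spanned by some internal step, and $t\mapsto(t-1)_+$ is nondecreasing and superadditive on $[0,\infty)$.

Number the customers of the piece $1,\dots,w$ by height, and let $D=qK$. At most $K$ of them have the same height, so the heights of customers $i<j$ differ by at least $(j-i)/D-1/q$. Hence (3) is at least $r(1-1/q)+Y$, where

$$Y=\mathbb 1(r\ge1)+\sum_{\substack{i<j\\ \text{consecutive active indices}}}\left(\frac{j-i}{D}-1\right)_+.$$

In Appendix A we show that $E[Y]\ge pw(1-p)^D/m$. By (2), the expected charge of the piece is thus at least $pw\,(1+e^{-m}/m-O(1/q))$.

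Now sum over the pieces, remove the conditioning, and sum over the clusters. Every customer in a cluster contributes at least $p(1+e^{-m}/m-O(1/q))$. Every customer in $F$ contributes $cp\ge p(1+e^{-m}/m)$ to the bound of Lemma 3.3. Since there are $BW$ ordinary customers and $pBW=mqB$, the lemma follows. □

It remains to choose the parameters.

**Theorem 1.** *Assume the planted clique hypothesis, and fix $1<\gamma<2$ and $\varepsilon>0$. No randomized polynomial-time algorithm, given an instance of the uniform a priori CVRP with unit demands and a $\gamma$-approximate a priori TSP tour for it, achieves the approximation ratio $1+\gamma/2-\varepsilon$. This holds even for instances with $k/N\le\varepsilon$.*

*Proof.* The function

$$f(m)=\frac{2m(1-e^{-m})}{m+e^{-m}}$$

is continuous, satisfies $f(1)<1$, and tends to $2$ as $m\to\infty$. Choose $m$ with $\max\{1,\gamma-\varepsilon\}<f(m)<\gamma$, and let $c=2(1-e^{-m})$.

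The inequality $f(m)>1$ is equivalent to $e^m>2+1/m$. This forces $m>1$, and hence $e^m>1+2/m$. Moreover $\varphi(c)=(1+m)e^{-m}$, so

$$cm+\varphi(c)=(m+e^{-m})+\frac{cm}{2}.$$

We conclude that $1<c<2$ and

$$e^m>1+\frac2m,\qquad 1<\frac{cm}{m+e^{-m}}<\gamma,\qquad\frac{cm+\varphi(c)}{m+e^{-m}}>1+\frac\gamma2-\varepsilon. \tag{4}$$

All these inequalities are strict, so we may replace $m$ and $c$ by nearby rationals. We then fix a sufficiently large even $q$, which also ensures $k/N\le\varepsilon$.

Suppose that an algorithm as in the theorem exists. By (4) there is a rational $\theta$ with

$$(1+\gamma/2-\varepsilon)(m+e^{-m})<\theta<cm+\varphi(c).$$

Given $(\Gamma,K)$, run the algorithm on our instance and the tour $T$, stopping it at its time bound. Accept if it returns a feasible solution of cost less than $\theta qB$. This cost can be computed in polynomial time, by adding up the probabilities of all possible steps weighted by their lengths [7].

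If $\Gamma$ is $1$-separable, we never accept, by Lemma 3.4.

If $\Gamma$ is tiled and $K$-separable, then Lemmas 3.2 and 3.5 give

$$\frac{C_{APTSP}}{OPT_{APTSP}}\le\frac{cm+O(1/q)}{m+e^{-m}-O(1/q)}\le\gamma.$$

So the guarantee of the algorithm applies. By Lemma 3.2, the expected cost of its output is at most $\theta' qB$ for a constant $\theta'<\theta$. By Markov's inequality we accept with probability at least $1-\theta'/\theta$. A constant number of repetitions now contradicts Lemma 3.1(a). □

For the worst-case bound we replace Lemma 3.5 by a trivial estimate.

*Proof of Theorem 2.* Choose rationals $m>0$ and $c\in(1,\gamma)$ with

$$\frac{cm+\varphi(c)}{m+e^{-m}}>\rho(\gamma)-\varepsilon.$$

An ordinary customer has distance at least $1$ from every other customer, so $OPT_{APTSP}\ge mqB-1$. By Lemma 3.2, $T$ is therefore $\gamma$-approximate for every $\Gamma$ once $q$ is large. As in the previous proof, Lemmas 3.2 and 3.4 show that an algorithm with ratio $\rho(\gamma)-\varepsilon$ would contradict Lemma 3.1(b).

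Since $\varphi(\gamma)>0$, choosing $m$ with $\gamma e^{-m}<\varphi(\gamma)$ shows that $\rho(\gamma)>\gamma$. Finally, take $m=4/3$. The function $\gamma\mapsto\gamma m+\varphi(\gamma)$ is concave on $[1,2]$ and is smaller at $1$ than at $2$. Hence

$$\rho(\gamma)\ge\frac{4/3+(1+\ln2)/2}{4/3+e^{-4/3}}>1.365.\qquad\square$$

For nearly optimal tours the two theorems give the following.

**Corollary 3.6.** *Fix $0<\eta<1$, and suppose that a $(1+\eta)$-approximate a priori TSP tour is part of the input. Under the planted clique hypothesis, the uniform a priori CVRP with unit demands has no randomized polynomial-time $3/2$-approximation algorithm. Under Almost-ETH it has no deterministic polynomial-time $1.365$-approximation algorithm.*

*Proof.* Take $\gamma=1+\eta$ and a sufficiently small $\varepsilon$ in Theorems 1 and 2. □

## 4. Conclusion

Under the planted clique hypothesis, the best ratio that can be obtained in polynomial time from a $\gamma$-approximate a priori TSP tour lies between $1+\gamma/2$ and the bound $1+k/N+\gamma$ of [7], for every $1<\gamma<2$. The capacity constraint is thus a source of hardness in its own right.

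Our bounds concern algorithms that, like the one in [7], receive one tour for the given instance. They do not cover reductions that call an a priori TSP oracle on other instances, nor tours that are promised to be exactly optimal. In our instances $k$ grows with $N$, while the expected load $pk$ is a constant depending on $\gamma$ and $\varepsilon$.

We leave open where the true ratio lies between the two bounds, and whether $1+\gamma/2$ also follows from a worst-case hypothesis.

## Appendix A. Proof that $E[Y]\ge pw(1-p)^D/m$

Recall that $pD=m$ and $e^m\ge1+2/m$. Extend the independent activations to all indices beyond $w$. The distance $\tau$ from an index to the next active one is geometric, with $E[\tau]=1/p$ and $E[\tau^2]=(2-p)/p^2$.

An active index $i\le w$ contributes $(\tau/D-1)_+$ to $Y$ if $\tau\le w-i$. Otherwise it is the last active index of the piece and contributes $1$. Let $\xi(t)=1-(t/D-1)_+$. Since $\sum_{i=1}^w\mathbb 1(t>w-i)=\min\{t,w\}$, we get

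$$E[Y]=pw\,E[(\tau/D-1)_+]+p\,E[\min\{\tau,w\}\,\xi(\tau)].$$

By memorylessness, the first term equals $pw(1-p)^D/m$. We show that the second term is nonnegative.

The ratio $\min\{t,w\}/t$ is nonincreasing in $t$. Let $\lambda\ge0$ be its value at $t=2D$. Since $\xi(t)\ge0$ for $t\le2D$ and $\xi(t)<0$ for $t>2D$, we have $\min\{t,w\}\xi(t)\ge\lambda t\,\xi(t)$ for all $t\ge1$. Using memorylessness again,

$$\begin{aligned}p\,E[\tau\xi(\tau)]&=1-\frac pD(1-p)^D\,E[(D+\tau)\tau]\\&=1-(1-p)^D\left(1+\frac{2-p}{m}\right)\\&\ge1-e^{-m}\left(1+\frac2m\right)\ge0.\qquad\square\end{aligned}$$

## Appendix B. Proof of Lemma 3.1

Let $G$ be a graph and $C$ a set of its vertices. We say that $G$ is *$\delta$-sparse outside $C$* if every set of at most $W=q^2K$ vertices spans at most $\delta K^2$ edges that do not have both ends in $C$.

We first turn a single clique into a tiling. To do so we place copies of $G$ on the edges of a hypergraph with few short cycles, a classical device (see [15]). The use of matrix groups to avoid short cycles is due to Margulis [14].

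**Lemma B.1.** *For every $q$ there are constants $\delta>0$ and $K_0\ge q^4$, and a deterministic polynomial-time algorithm with the following properties. Given a graph $G$ on $n$ vertices and an integer $K$ with $K_0\le K\le n$, it outputs a graph $\Gamma$ such that:*

*(i) if $G$ has a clique of size $K$, then $\Gamma$ is tiled;*

*(ii) if $G$ is $\delta$-sparse outside $C$, then $\Gamma$ is $\max\{|C|,1\}$-separable.*

*Proof.* Let $U=\{1,\dots,n\}$ be the vertex set of $G$. The matrix $L=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose freely generate a free group [16]. Hence no nonempty reduced word in the matrices $M_u=L^uL^{\top}L^{-u}$, $u\in U$, equals the identity. Words of length at most $8$ have entries of size $O(n^{16})$. We can therefore find a prime $P>qn$, polynomial in $n$, such that no nonempty reduced word of length at most $8$ is the identity in $H=SL_2(\mathbb F_P)$.

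Let $I$ be the family of maps $u\mapsto((au+b)\bmod P)\bmod qK$, indexed by $a,b\in\mathbb F_P$ with $a\ne0$. Two distinct vertices have the same image under at most a $1/(qK)$ fraction of these maps [6]. Let

$$X_0=I\times\{0,\dots,qK-1\}\times H.$$

For $\iota\in I$ and $\theta\in H$, define an injective map $f_{\iota,\theta}:U\to X_0$ by

$$f_{\iota,\theta}(u)=(\iota,\iota(u),\theta M_u).$$

We call such a map, and also its image, a *copy*.

The incidence graph of points and copies has no cycle of length at most $8$. To see this, note that such a cycle would use one map $\iota$ and distinct elements $\theta_1,\dots,\theta_j$, with $2\le j\le4$. Its points give equations $\theta_iM_{u_i}=\theta_{i+1}M_{v_i}$, with indices modulo $j$. We have $u_i\ne v_i$ because consecutive copies differ, and $v_i\ne u_{i+1}$ because consecutive points differ. So $M_{u_1}M_{v_1}^{-1}\cdots M_{u_j}M_{v_j}^{-1}$ would be a reduced word equal to the identity.

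Now let $X=X_0^{\,t}$ with $t=4q^2$. A copy in $X$ is obtained by fixing all coordinates but one, and using some $f_{\iota,\theta}$ in the remaining coordinate. The graph $\Gamma$ has vertex set $X$, and an edge $f(u)f(v)$ for every copy $f$ and every edge $uv$ of $G$. It has two properties:

* Two copies share at most one point.
* Two distinct points $x,x'$ have at most two common neighbours, not counting those in a copy that contains both $x$ and $x'$.

The first holds because the incidence graph for $X_0$ has no $4$-cycle, and copies along different coordinates meet at most once. For the second, suppose that $x$ and $x'$ differ in one coordinate. Then all common neighbours agree with them in the other coordinates, and two neighbours of the kind counted would give an incidence cycle of length at most $8$. If $x$ and $x'$ differ in two coordinates there are only two candidates, and if they differ in more there are none.

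*(i)* Let $C$ be a clique of size $K$. On average over $\iota\in I$, at most $K/(2q)$ pairs of $C$ collide. So at least half of the maps $\iota$ are injective on a subset $C_\iota\subseteq C$ of size at least $(1-1/q)K$. For each such $\iota$, the sets $f_{\iota,\theta}(C_\iota)$ with $\theta\in H$ partition $\{\iota\}\times\iota(C_\iota)\times H$. Together they partition a set $X_1\subseteq X_0$ with $|X_1|\ge|X_0|/(4q)$.

Classify the points of $X$ by the position of their first coordinate that lies in $X_1$, and use the partition of $X_1$ in that coordinate. This gives disjoint cliques of $\Gamma$, with sizes between $(1-1/q)K$ and $K$. They miss at most a fraction $(1-\frac1{4q})^t\le1/q$ of $X$.

The number $|X|/K$ is an integer. If there are more than $|X|/K$ cliques, keep exactly that many. The retained cliques still cover at least $(1-1/q)|X|$ points. We use the other points to complete them to a partition of $X$ into groups of size $K$.

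*(ii)* Let $\eta=q^{-20}/9$, $R=2q^4/\eta^2$ and $\delta=q^{-6}/(3R)$. Choose $K_0$ so large that $\eta K\ge2$ and $R^2W\le q^{-10}W^2/3$.

Let $S\subseteq X$ with $|S|\le W$. Call a copy *heavy* if it contains at least $\eta K$ points of $S$, and *light* otherwise. Every pair of points lies in at most one copy, so counting pairs shows that there are at most $R$ heavy copies. Hence at most $R^2$ points lie in more than one heavy copy.

For each heavy copy $f$, form a class from the points of $f(C)\cap S$ that lie in no other heavy copy. All remaining points of $S$ form singleton classes. The heavy copies contribute at most

$$R\delta K^2+R^2W\le\tfrac23q^{-10}W^2$$

edges between different classes.

Consider the graph on $S$ formed by the edges of the light copies. Any two points have at most $\eta K+2\le2\eta K$ common neighbours in it. Its squared degrees therefore sum to at most $W^2+2\eta KW^2\le4\eta W^3$. By the Cauchy–Schwarz inequality, it has at most $\sqrt\eta\,W^2=q^{-10}W^2/3$ edges. □

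*Proof of Lemma 3.1(b).* We use the following consequence of [13, Theorem 1]. Under Almost-ETH, for every constant $\delta'>0$, no polynomial-time algorithm given $(G,K)$ distinguishes graphs with a clique of size $K$ from graphs in which every $K$ vertices span at most $\delta'\binom K2$ edges.

Inputs with $K<K_0$ can be solved by enumeration, so we may assume $K\ge K_0$. Take $\delta'=\delta/q^4$. By averaging, in the second case every set of at most $W$ vertices spans at most $\delta'\binom W2\le\delta K^2$ edges. So $G$ is $\delta$-sparse outside $\emptyset$, and Lemma B.1 completes the reduction. □

*Proof of Lemma 3.1(a).* We lower the edge density by taking a graph power, an idea used for the densest subgraph problem by Alon et al. [1]. We also need to control the dense subgraphs when the clique is present.

Let $G_0$ be the input graph on $[n]$, and let $\kappa=\lceil n^{1/3}\rceil$. Let $C_0$ be the planted clique, or $C_0=\emptyset$ if there is none. Write $\mathcal N[x]$ for the closed neighbourhood of $x$ in $G_0$. Set

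$$\beta=\frac{\delta}{2q^2},\qquad r=\left\lceil\frac{18q^2}{\beta}\right\rceil+3,\qquad K=\kappa^r.$$

The graph $G$ has vertex set $[n]^r$. Two distinct tuples are adjacent if every entry of one is equal or adjacent to every entry of the other. The set $C=C_0^{\,r}$ is either empty or a clique of size $K$. By Lemma B.1, it suffices to show that $G$ is $\delta$-sparse outside $C$ with probability $1-o(1)$.

Let $j=\lceil3\log_2n\rceil$. Before planting, the graph contains a $K_{j,j}$ with probability at most $n^{2j}2^{-j^2}=o(1)$. Assume that it does not. Planting changes no edge at a vertex outside $C_0$, so

$$\Big|\bigcap_{x\in J}\mathcal N[x]\Big|<2j\quad\text{for every }J\subseteq[n]\setminus C_0\text{ with }|J|=j. \tag{5}$$

Fix a set $S$ of at most $W$ tuples. Call a vertex $x\notin C_0$ *popular* if $|S\cap\mathcal N[x]^r|\ge\beta K$. We claim that, for large $n$, there are fewer than $a=\lceil2jq^2/\beta\rceil$ popular vertices.

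Otherwise, choose $a$ of them. The corresponding sets $\mathcal N[x]^r$ have at least $a\beta K$ incidences with $S$. The tuples lying in fewer than $j$ of these sets account for at most $jW\le a\beta K/2$ incidences. So at least $\beta K/2$ tuples lie in at least $j$ of the sets. By (5), the number of such tuples is at most

$$2^a(2j)^r=O\!\left(n^{6q^2/\beta}\log^rn\right).$$

This is $o(K)$, because $K\ge n^{r/3}\ge n^{6q^2/\beta+1}$. The contradiction proves the claim.

An edge in $S$ that is not contained in $C$ has an endpoint $u\notin C$. If some entry of $u$ is neither in $C_0$ nor popular, then $u$ has fewer than $\beta K$ neighbours in $S$. Otherwise all entries of $u$ are in $C_0$ or popular, and at least one is popular. There are at most $ra(\kappa+a)^{r-1}=o(K)$ tuples of this second kind. For large $n$, the number of edges in question is therefore at most

$$\beta KW+o(K)\,W\le\delta K^2.\qquad\square$$
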